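# False Discovery Control for Network Data with Strongly Dependent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing two populations of networks link by link is a multiple testing problem with $q$ dependent statistics. Xia and Li (2019) proved asymptotic false discovery control for this problem under three main restrictions: correlations are at most $r<1$, each link is appreciably correlated with at most $q^\nu$ others for some $\nu<(1-r)/(1+r)$, and enough strong signals are present. We show that far more dependence is permitted. For all nominal levels outside a set of vanishing measure, their simultaneous test controls the false discovery rate with neighborhoods of size $o(q/\log^2q)$, arbitrary correlations inside them, and arbitrary signals. At every level, given a growing number of strong signals, both this test and its power enhanced version control the false discovery proportion for all $r<1$ and $\nu<1$. Neither inequality can be relaxed. With $q^{1-\beta}$ strong signals, the simultaneous test attains its nominal limit when $\nu+\beta r<1$, and this boundary is sharp. None of the results requires an eigenvalue condition.

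## 1 Introduction

In a brain connectivity study, every subject contributes a network on a common set of regions, and the aim is to find the links that differ between two groups. Links of one network are seldom close to independent. A feature of a single region affects all links that meet it, and a feature of a functional module affects a sizable part of the network. It is therefore important to know how much dependence a link-wise test can tolerate.

Xia and Li (2019) applied a version of the procedure of Benjamini and Hochberg (1995, BH) to link-wise $t$-statistics. They enhanced its power with the grouping method of Xia, Cai and Sun (2020). Their Theorems 3 and 4 require $\nu<(1-r)/(1+r)$, as does the theory of large-scale $t$-tests in Liu and Shao (2014). This exponent comes from a second moment calculation going back to Berman (1964). Some special structures have been treated separately. Liu, Leung and Shao (2017) studied pairwise comparisons, and Heiny et al. (2026) studied the maximum of a Gaussian field with additive node effects.

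For general dependence, Benjamini and Yekutieli (2001) proved control of the false discovery rate (FDR) under a positive dependence condition, which two-sided tests need not satisfy. Dobriban (2026) and Lei (2026) showed that BH can indeed fail for correlated two-sided Gaussian tests. Shang and Guo (2026) bounded the inflation under decaying correlations, and Wei (2026) bounded the FDR at level $\alpha$ by $O\{\alpha\log(1/\alpha)\}$ under all Gaussian correlations. These bounds exceed the nominal level. Zhang (2026) obtained the nominal level for correlation graphs of bounded degree, under the global null. Nguyen and Fithian (2025) obtained it with modified procedures that use a known dependency graph.

We consider the following setting. For $d=1,2$, we observe $n_d$ independent and identically distributed symmetric $p\times p$ matrices, and the two samples are independent. We number the $q=p(p-1)/2$ links by $i$. Let $S_{d,k,i}$ be link $i$ of subject $k$ in group $d$, with mean $s_{d,i}$ and positive variance. The hypotheses are
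$$H_{0,i}:s_{1,i}=s_{2,i}\quad\text{versus}\quad H_{1,i}:s_{1,i}\ne s_{2,i},\qquad 1\le i\le q.$$

We make three contributions, all for the existing algorithms. First, Theorem 1 gives FDR control with neighborhoods of nearly linear size, with no bound on the correlations and no assumption on the signals. It allows an exceptional set of levels of vanishing measure. Second, Theorem 2 determines, at every level, the range of $(r,\nu)$ in which the false discovery proportion (FDP) is controlled, and the smaller range in which it converges to the nominal value. Finally, Theorem 3 treats the power enhanced test, including data with polynomial tails.

We use the following notation. Put $\ell=\log q$, $b=2\sqrt\ell$ and $n=n_1n_2/(n_1+n_2)$. Limits are taken as $n,q\to\infty$ with $n_1\asymp n_2$. Let $\mathcal H_0$ be the set of true nulls and $\pi_0=|\mathcal H_0|/q$. The letters $c,C$ denote positive constants that may change. The function $G(t)=P\{|N(0,1)|\ge t\}$ satisfies, for $t,x\ge0$,
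$$\frac{c\,e^{-t^2/2}}{1+t}\le G(t)\le e^{-t^2/2},\qquad G(t-x)\le e^{(t+1)x}G(t).\tag{1}$$

Section 2 states the conditions and gives examples. Sections 3 and 4 treat the simultaneous test and its power enhancement. Section 5 contains the lemmas and all proofs.

## 2 Conditions and Examples

### 2.1 Moment conditions

Let $\zeta_{d,k,i}$ be $S_{d,k,i}$ standardized to mean zero and variance one. We assume one of the following, uniformly in $d$ and $i$.

**(C1)** $\log p=O(n^c)$ for some $c<1/3$, and $E\exp(\eta_0\zeta_{d,k,i}^2)\le C$ for some $\eta_0>0$.

**(C2)** $p=O(n^{\gamma_0})$ and $E|\zeta_{d,k,i}|^{m_0}\le C$, where $m_0=4\gamma_0+2+\epsilon_0$ and $\gamma_0,\epsilon_0>0$.

These are the conditions of Xia and Li, except that their (C1) requires $\log p=o(n^{1/5})$.

### 2.2 Dependence conditions

Let $r_{ij}$ be the larger of the absolute correlations of links $i$ and $j$ in the two populations. Given $\delta=\delta_q$, we call $i$ and $j$ neighbors, and write $i\sim j$, if $r_{ij}>\delta$. In particular $i\sim i$.

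**(A)** $\max_{i\ne j}r_{ij}\le r$ for a constant $r<1$.

**(B)** For some $\delta=o(\ell^{-2})$, every link has at most $\delta q$ neighbors.

**(B$_\nu$)** For some $\delta=o(\ell^{-2})$, every link has at most $Cq^\nu$ neighbors.

By enlarging $\delta$, we may assume $\delta\ge1/q$, and we see that (B$_\nu$) implies (B) whenever $\nu<1$. The covariance matrices may be singular, and the tests do not use the neighborhoods.

### 2.3 Network data with node effects

Suppose each link is a function of latent variables at its two endpoints and of its own noise, all of them independent. Then (B$_\nu$) holds with $\nu=1/2$, so the earlier theory requires $r<1/3$. Theorem 2 gives the same limit for $r<1/2$, and gives control for every $r<1$. This includes the purely additive model, in which $r=1/2$ and the covariance matrix has rank only $p$.

### 2.4 Modular network data

Suppose the nodes form $K$ communities of equal size. Links joining the same pair of communities may be arbitrarily dependent, and different pairs are independent. A link then has $O(q/K^2)$ neighbors. The earlier theory needs $K$ to grow as a power of $p$, whereas (B) holds once $K/\log p\to\infty$.

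## 3 Simultaneous Test on Network Data

### 3.1 Test statistics

Let $\bar S_{d,i}$ and $V_{d,i}$ be the sample mean and variance, with divisor $n_d$. Put $\hat v_{d,i}=V_{d,i}/n_d$ and $v_{d,i}=\operatorname{Var}(S_{d,k,i})/n_d$. Define
$$T_i=\frac{\bar S_{1,i}-\bar S_{2,i}}{(\hat v_{1,i}+\hat v_{2,i})^{1/2}},\qquad P_i=G(|T_i|),\qquad \mu_i=\frac{s_{1,i}-s_{2,i}}{(v_{1,i}+v_{2,i})^{1/2}}.$$

Algorithm 1 of Xia and Li rejects $H_{0,i}$ when $|T_i|\ge\hat h$. Here $\hat h$ is the smallest $h\in[0,\sqrt{2\ell}]$ with $qG(h)\le\alpha\max(1,\#\{i:|T_i|\ge h\})$, and $\hat h=\sqrt{2\ell}$ if there is none.

For $\alpha\ge qG(\sqrt{2\ell})$, a bound that tends to zero, this is the BH procedure. That procedure rejects the $R_\alpha$ smallest $p$-values, where $R_\alpha$ is the largest $k\ge0$ such that at least $k$ of them are at most $\alpha k/q$. With $V_\alpha$ false rejections, $\mathrm{FDP}=V_\alpha/(R_\alpha\vee1)$ and $\mathrm{FDR}(\alpha)=E(\mathrm{FDP})$.

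### 3.2 FDR control with nearly linear neighborhoods

We begin with a finite sample bound for Gaussian statistics.

**Proposition 1.** *Let $T\sim N(\mu,\Sigma)$ in dimension $q\ge3$, where $\Sigma=(\rho_{ij})$ is a correlation matrix and $\mathcal H_0=\{i:\mu_i=0\}$. Suppose that, for each $j$, at most $\delta q$ indices $i\in\mathcal H_0$ have $|\rho_{ij}|>\delta$. Then two-sided BH satisfies, with an absolute constant $C$,*
$$\int_0^1\{\mathrm{FDR}(\alpha)-\alpha\pi_0\}_+\,d\alpha\le C\sqrt\delta\,\log q .$$

**Theorem 1.** *Suppose (B) holds. Suppose also that either (C2) holds, or (C1) holds with $\log p=n^{o(1)}$. Then, for arbitrary means, Algorithm 1 satisfies*
$$\int_0^1\{\mathrm{FDR}(\alpha)-\alpha\pi_0\}_+\,d\alpha\to0 .$$

Thus $\mathrm{FDR}(\alpha)\le\alpha\pi_0+o(1)$ uniformly outside a set of levels whose Lebesgue measure tends to zero. For a prescribed $\alpha$, the same bound holds if the working level is drawn uniformly from $[\alpha-\epsilon_q,\alpha]$, where $\epsilon_q\to0$ slowly enough. We do not know whether the exceptional set can be removed under (B) alone.

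### 3.3 FDP control at every level

Let $\mathcal S=\{i:|\mu_i|\ge2\sqrt\ell\}$. As in Liu and Shao (2014), we ask only that the number of strong signals diverge. This is weaker than Condition (B1) of Xia and Li.

**Theorem 2.** *Suppose (A), (B$_\nu$) for some $\nu<1$, and one of (C1) and (C2) hold, and that $|\mathcal S|\to\infty$. Fix $\alpha\in(0,1)$.*

*(i) Algorithm 1 satisfies $\mathrm{FDP}\le\alpha\pi_0+o_P(1)$ and $\mathrm{FDR}\le\alpha\pi_0+o(1)$.*

*(ii) If moreover $|\mathcal S|\ge q^{1-\beta}$ for some $\beta\in[0,1]$ with $\nu+\beta r<1$, then $\mathrm{FDP}=\alpha\pi_0+o_P(1)$ and $\mathrm{FDR}=\alpha\pi_0+o(1)$.*

The choice $\beta=1$ adds no signal requirement. It yields the conclusion of Theorem 3 of Xia and Li with $(1-r)/(1+r)$ replaced by $1-r$.

Both parts are sharp. Take Gaussian data with unit variances and $n_1=n_2=q$. In both groups, split the links into independent blocks of size $\lceil q^\nu\rceil$, the last possibly smaller, with correlation $r$ inside blocks. For $\beta\in(0,1]$, let $\lceil\ell q^{1-\beta}\rceil$ links have $\mu_i=\ell$ and let the rest be null. Then $\pi_0\to1$.

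**Proposition 2.** *In this model, the following hold.*

*(i) If $r,\nu\in(0,1)$ and $\nu+\beta r>1$, then $\mathrm{FDP}\to0$ in probability.*

*(ii) If $\beta=1$, and either $0<\nu<r=1$ or $0<r<\nu=1$, then $\mathrm{FDP}\ge1-o(1)$ with probability bounded away from zero.*

## 4 Power Enhancement

### 4.1 Intuition

Beyond the exponent $(1-r)/(1+r)$, the variance of the number of null exceedances can be far larger than its squared mean. The excess comes from large clusters of exceedances that almost never occur. Their absence can only make a test conservative.

The danger lies in clusters that do occur and carry a fixed fraction of the expected count at some threshold. We show that the total mass of such clusters, summed over all thresholds, is bounded in probability. Under (A), this mass must also spread over many thresholds, so it is negligible at each one. The argument applies equally within groups formed by auxiliary statistics.

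### 4.2 Power enhanced simultaneous test

The auxiliary statistic of Xia and Li can be written as
$$A_i=\frac{\bar S_{1,i}/\hat v_{1,i}+\bar S_{2,i}/\hat v_{2,i}}{(1/\hat v_{1,i}+1/\hat v_{2,i})^{1/2}}.$$
Their Algorithm 2 uses a prespecified grid with a bounded number of points, each of size $O(\sqrt\ell)$. It groups the links by cutting the $A_i$ at grid points, and turns truncated estimates of the groupwise signal proportions into weights $w_i$. It then applies BH to $\min(P_i/w_i,1)$, choosing the cuts that maximize the number of rejections.

We use only three properties of the final weights. They sum to $q$. They lie between two positive constants. Links whose $A_i$ fall in the same cell of the grid receive the same weight. The weights may otherwise depend on the data in any way.

### 4.3 False discovery control

**Theorem 3.** *Under the conditions of Theorem 2(i), Algorithm 2 satisfies*
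$$\mathrm{FDP}_{\rm adj}\le\frac\alpha q\sum_{i\in\mathcal H_0}w_i+o_P(1)\le\alpha+o_P(1),\qquad \mathrm{FDR}_{\rm adj}\le\alpha+o(1).$$
*Under the conditions of Theorem 2(ii), with $R_{\rm adj}$ the number of rejections,*
$$\mathrm{FDP}_{\rm adj}=\sum_{i\in\mathcal H_0}\min\Big(\frac{\alpha w_i}q,\frac1{R_{\rm adj}}\Big)+o_P(1).$$
*If in addition $\pi_0\to1$, then $\mathrm{FDP}_{\rm adj}\to\alpha$ in probability.*

Theorem 4 of Xia and Li assumes sub-Gaussian tails and $\nu<(1-r)/(1+r)$, and states the limit $\alpha\pi_0$. Our formula agrees with that limit for sparse differences, that is, when $\pi_0\to1$. In general, the limit depends on the weight given to the nulls.

## 5 Supplementary Material

### 5.1 Proof of Proposition 1

The proof builds on the monotonicity argument of Benjamini and Yekutieli (2001). The closest precedent is Theorem 3.4 of Wei (2026), whose proof combines a monotone lower bound on the rejection count with averaging over levels, under the global null. The comparison with an independently redrawn coordinate, below, is what allows arbitrary signals.

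Read $R_{\alpha'}/R_\alpha$ as $1$ when both counts vanish. The function $\psi(\alpha)=\sum_{1\le k\le R_\alpha}1/k$ is nondecreasing and at most $1+\ell$. Also $1-R_{\alpha'}/R_\alpha\le\psi(\alpha)-\psi(\alpha')$ for $\alpha'\le\alpha$. Hence, for any $p$-values and $x>0$,
$$\int_0^1(1-R_{\alpha e^{-x}}/R_\alpha)\,d\alpha\le x(1+\ell).\tag2$$

We may assume that $\delta\ell^2$ is small and $\mathcal H_0\neq\emptyset$, so that $\delta\ge1/q$. Put $\eta=\sqrt\delta$. Then $2b(b+1)\delta\le\eta\le1$. Let $\alpha\ge8/q$ and $\alpha'=\alpha e^{-2\eta}\ge1/q$. In this proof, neighbors are pairs with $|\rho_{ij}|>\delta$.

*A monotone count.* Fix $i\in\mathcal H_0$ and condition on the residuals $W_j=T_j-\rho_{ij}T_i$, which are independent of $T_i$. For $z\in[0,b]$, put
$$T_j(z)=W_j+\rho_{ij}z,\qquad \underline T_j(z)=\min_{z\le s\le b}|T_j(s)|.$$
Let $K(z)$ be the number of BH rejections at level $\alpha$ for $\underline T(z)$. It is nondecreasing in $z$ and at most the count $R_\alpha$ for $T(z)$.

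If $z_1$ satisfies $G(z_1)\le\alpha K(z_1)/q$, the integral of the normal density $\phi(z)$ divided by $K(z)$ over $[z_1,b]$ is at most $G(z_1)/\{2K(z_1)\}\le\alpha/(2q)$. Letting $z_1$ decrease to the infimum of such points gives
$$\int_0^b\frac{I\{G(z)\le\alpha K(z)/q\}}{K(z)\vee1}\phi(z)\,dz\le\frac\alpha{2q}.\tag3$$

*Crowded scales.* Draw $z'$ independently from $N(0,1)$ conditioned on $[-b,0]$, and put $T'=T(z')$. For $0\le m\le\log_2q$, call $m$ crowded for $i$ if more than $\eta2^{m-1}$ of the $\min(q,2^{m+1})$ largest coordinates of $|T'|$ are neighbors of $i$. Ties are broken by index.

The unconditional law of $T'$ has density at most 3 with respect to that of $T$. For any fixed vector, counting pairs shows that at most $4\delta q/\eta$ nulls meet the crowding criterion. Therefore
$$\sum_{i\in\mathcal H_0}P(m\text{ is crowded for }i)\le12\delta q/\eta.\tag4$$

*Comparison.* Suppose BH at level $\alpha'$, applied to $T(z)$, makes $k\in[2^m,2^{m+1})$ rejections including $i$, and that $m$ is not crowded. Define $t\le b$ by $G(t)=\alpha'k/q$. We claim that at least $(1-\eta/2)k$ indices satisfy
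$$\underline T_j(z)\ge t-2b\delta.\tag5$$

Every non-neighbor with $|T_j'|\ge t$ satisfies (5). If at least $k$ coordinates of $|T'|$ reach $t$, the claim follows by taking the largest $k$.

Otherwise, consider the $k$ rejected indices. At most $\eta k/2$ of them are neighbors with $|T'_j|\ge t$. If instead $|T'_j|<t\le|T_j(z)|$, then convexity of $s\mapsto|T_j(s)|$ and $z'\le z$ give $\underline T_j(z)\ge t$. This proves the claim.

By (1) and (5), at least $e^{-\eta}k$ of the values $G(\underline T_j(z))$ are at most $\alpha e^{-\eta}k/q$. Thus $K(z)\ge e^{-\eta}k$, and $G(z)\le\alpha'k/q\le\alpha K(z)/q$. We conclude that
$$\frac{I(i\text{ is rejected at level }\alpha')}{R_\alpha\vee1}\le\frac{I\{G(z)\le\alpha K(z)/q\}}{K(z)\vee1}+\sum_{m\text{ crowded}}2^{-m}I\{G(z)\le2^{m+1}/q\}.$$

Integrate over $z$, treat $z\in[-b,0]$ symmetrically, and sum over $i\in\mathcal H_0$. Using (3), (4), $qG(b)\le1/q$ and $V_\alpha-V_{\alpha'}\le R_\alpha-R_{\alpha'}$, we obtain
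$$\mathrm{FDR}(\alpha)\le\alpha\pi_0+C\delta\ell/\eta+1/q+E(1-R_{\alpha'}/R_\alpha).$$
Integration over $\alpha$ and (2) complete the proof. ∎

### 5.2 Lemmas on Gaussian clusters

Let $e_{d,i}=(\bar S_{d,i}-s_{d,i})/\sqrt{v_{d,i}}$, and define
$$Z_i^\circ=\frac{\sqrt{v_{1,i}}\,e_{1,i}-\sqrt{v_{2,i}}\,e_{2,i}}{\sqrt{v_{1,i}+v_{2,i}}},\qquad Y_i^\circ=\frac{\sqrt{v_{2,i}}\,e_{1,i}+\sqrt{v_{1,i}}\,e_{2,i}}{\sqrt{v_{1,i}+v_{2,i}}}.$$
Let $(Z,Y)$ be centered Gaussian with the same covariance. Then $Z_i$ and $Y_i$ are independent standard normals. By Cauchy–Schwarz, all four covariances between $(Z_i,Y_i)$ and $(Z_j,Y_j)$ are at most $r_{ij}$ in absolute value. Write $\rho_{ij}=EZ_iZ_j=\langle x_i,x_j\rangle$ with unit vectors $x_i\in\mathbb R^q$.

In Sections 5.2 and 5.3, we assume (A) and (B$_\nu$) with $\nu<1$, and all indices range over $\mathcal H_0$. The event $\mathcal E=\{\max|Z_i|\le b\}$ has probability at least $1-1/q$.

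Put $\gamma=(1-\nu)/2$, and call $(i,j)$ *aligned* if $\rho_{ij}Z_iZ_j\ge\gamma\ell$. On $\mathcal E$, an aligned pair has $|\rho_{ij}|\ge\gamma/4$ and $|Z_i|\ge\gamma\sqrt\ell/2$. Define
$$a_i=\frac{\sqrt\ell}qe^{Z_i^2/2},\qquad U_i=\sum_{j:\,(i,j)\text{ aligned}}\rho_{ij}^2a_j,\qquad Q=\sum_{i,j}\rho_{ij}^2a_ia_j=\Big\|\sum_ia_ix_ix_i^\top\Big\|_F^2 .$$

**Lemma 1.** *(a) The sum of $a_ia_j$ over non-aligned neighbors is $o_P(1)$, and $Q=\sum_ia_iU_i+o_P(1)$.*

*(b) For all $x>0$, $E\{I(\mathcal E)\sum_ia_iU_iI(U_i\le x)\}\le Cx$.*

*(c) $Q=O_P(1)$.*

*Proof.* (a) We have $E\{a_iI(|Z_i|\le b)\}\le C\ell/q$. For $i\ne j$, the density of $(Z_i,Z_j)$ at $(z,z')$ is at most
$$(1-r^2)^{-1/2}e^{(\rho_{ij}zz')_+}\phi(z)\phi(z').$$
So on $\mathcal E$, the sum over distinct non-aligned neighbors has expectation at most $C\ell^2q^{\nu+\gamma-1}\to0$. A non-aligned pair $(i,i)$ has $a_i\le\sqrt\ell\,q^{\gamma/2-1}$, so these pairs are also negligible. Non-neighbors contribute at most $\delta^2(\sum a_i)^2=O_P(\delta^2\ell^2)$ to $Q$.

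(b) Condition on the residuals $Z_j-\rho_{ij}Z_i$, and let $z=Z_i$ increase in $(0,b]$. Once $(i,j)$ is aligned it stays aligned, and then
$$\frac{d\log a_j}{dz}=\rho_{ij}Z_j\ge\gamma\sqrt\ell/2.$$
Thus $U_i(z)e^{-\gamma\sqrt\ell z/2}$ is nondecreasing, which gives $\int_0^bU_iI(U_i\le x)\,dz\le2x/(\gamma\sqrt\ell)$. Negative $z$ is symmetric. Since $a_i\phi(z)=\sqrt{\ell/(2\pi)}/q$, summing over $i$ proves (b).

(c) We have $U_i\le x_i^\top(\sum_ja_jx_jx_j^\top)x_i\le\sqrt Q$. Suppose $\mathcal E$ holds, $Q-\sum a_iU_i\le1/2$, and $4^k\le Q<4^{k+1}$ with $k\ge0$. Then $\sum a_iU_iI(U_i\le2^{k+1})\ge4^k/2$. By (b), this has probability at most $C2^{-k}$. Sum over large $k$ and use (a). ∎

The next lemma is the main step toward Theorem 2(i). It perturbs the Gaussian vector without changing its law, a device used for extremal processes by Biskup and Louidor (2016). Its conclusion is related in spirit to the anti-concentration theorem of Eldan and Lee (2018). The vector $Z$ need not have an independent noise component, so we construct a substitute by removing a data-dependent subspace.

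**Lemma 2.** *If $\kappa=\kappa_q\to0$, then $D_\kappa=\sum_{i\sim j}\min(a_i,a_j,\kappa)^2=o_P(1)$.*

*Proof.* By Lemma 1(a) and the lower bound on aligned correlations, it suffices to treat $D=\sum_{i,j}\rho_{ij}^2\min(a_i,a_j,\kappa)^2$.

*Step 1: perturbation.* Fix $s\ge1$ and $x>0$. Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^q$, and set
$$Z_i'=\sqrt{1-s/\ell}\,Z_i+\sqrt{s/\ell}\,\langle x_i,\xi\rangle.$$
Then $Z'$ has the law of $Z$. Primes denote quantities computed from $Z'$. Put $\theta_i=\sqrt{s/\ell}\,Z_i$, so that $|\theta_i|\le2\sqrt s$ on $\mathcal E$. We have
$$a_i'=a_i\exp\Big\{\sqrt{1-s/\ell}\,\theta_i\langle x_i,\xi\rangle-\frac{\theta_i^2}2+\frac{s\langle x_i,\xi\rangle^2}{2\ell}\Big\}.$$
Let $\tilde a_i=a_i\exp(\theta_i\langle x_i,\xi\rangle-\theta_i^2/2)$. Uniformly on $\mathcal E$, for large $q$,
$$E(a_i'a_j'\mid Z)\le C_sa_ia_j,\qquad E(|a_i'-\tilde a_i|\mid Z)=o(1)\,a_i.\tag6$$

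Let $H=\{i:U_i>x\}$. By (6) and Lemma 1(a,b), pairs outside $H\times H$ contribute more than $\epsilon$ to $D'$ with probability at most $C_sx/\epsilon+o(1)$. Also
$$M:=\sum_{i\in H}a_i\le Q/x=O_P(1),$$
and hence $\sum_Ha_i'=O_P(1)$. On $\mathcal E$, every $i\in H$ has $|\theta_i|\ge\gamma\sqrt s/2$.

*Step 2: removing a subspace.* Choose integers $m\to\infty$, $m\le q$, so slowly that $\sqrt\kappa\,(3/\sqrt{1-r})^m\to0$. Let $\Pi$ project on the top $m$ eigenvectors of $\sum_Ha_ix_ix_i^\top$. Put $u_i=x_i-\Pi x_i$ and $\sigma_{ij}=\langle u_i,u_j\rangle$. The remaining eigenvalues are at most $M/m$, so $\sum_{H\times H}a_ia_j\sigma_{ij}^2\le M^2/m$. By Cauchy–Schwarz,
$$\sum_{H\times H}a_ia_j|\sigma_{ij}|\le M^2/\sqrt m=o_P(1).\tag7$$

Delete from $H$ the indices with $a_i>\sqrt\kappa$. There are at most $M/\sqrt\kappa$ of them. The pairs in $H\times H$ that involve them contribute at most $2\sqrt\kappa M\sum_Ha_j'=o_P(1)$ to $D'$.

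Next delete the indices with $\|u_i\|^2<(1-r)/4$. Any two of these satisfy
$$\|\Pi x_i-\Pi x_j\|^2=\|x_i-x_j\|^2-\|u_i-u_j\|^2\ge1-r.$$
A volume comparison in dimension $m$ shows that there are at most $(3/\sqrt{1-r})^m$ of them. Their total $a$-mass is therefore $o(1)$, and by (6) the pairs involving them again contribute $o_P(1)$.

Call the remaining set $H^*$. The function $\min(a,a')^2$ is $2a'$-Lipschitz in $a$. So by (6), the contribution of $H^*\times H^*$ to $D'$ is at most $\tilde D+o_P(1)$, where
$$\tilde D=\sum_{H^*\times H^*}\rho_{ij}^2\min(\tilde a_i,\tilde a_j)^2.$$

*Step 3: spreading.* Let $\mathcal F$ be generated by $Z$ and $\Pi\xi$. Put $\hat a_i=E(\tilde a_i\mid\mathcal F)$ and $\hat Q=\sum_{H^*\times H^*}\rho_{ij}^2\hat a_i\hat a_j$. By (7),
$$E\Big\{\Big\|\sum_{H^*}(\tilde a_i-\hat a_i)x_ix_i^\top\Big\|_F^2\,\Big|\,Z\Big\}=\sum_{H^*\times H^*}\rho_{ij}^2a_ia_j\big\{e^{\theta_i\theta_j\rho_{ij}}-e^{\theta_i\theta_j(\rho_{ij}-\sigma_{ij})}\big\}=o_P(1).$$
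Together with (6), this gives $\hat Q^{1/2}\le(Q')^{1/2}+o_P(1)$.

Now write $\min(\tilde a_i,\tilde a_j)^2=\tilde a_i\tilde a_je^{-|\log\tilde a_i-\log\tilde a_j|}$. Given $\mathcal F$, tilting by $\tilde a_i\tilde a_j$ changes only the mean of $\xi-\Pi\xi$. So $\log\tilde a_i-\log\tilde a_j$ remains normal with standard deviation $\tau_{ij}=\|\theta_iu_i-\theta_ju_j\|$. Bounding its density gives
$$E\{\min(\tilde a_i,\tilde a_j)^2\mid\mathcal F\}\le\hat a_i\hat a_je^{\theta_i\theta_j\sigma_{ij}}\min(1,1/\tau_{ij}).$$

If $|\sigma_{ij}|\le(1-r)/(8s)$, the exponential is at most $e^{1/2}$, and
$$\tau_{ij}^2\ge(\theta_i^2+\theta_j^2)(1-r)/8\ge cs.$$
The other pairs contribute $o_P(1)$, by (7) and $E(\tilde a_i\tilde a_j\mid Z)\le C_sa_ia_j$. Thus $E(\tilde D\mid\mathcal F)\le Cs^{-1/2}\hat Q+o_P(1)$, where $C$ does not depend on $s$ or $x$.

Since $(D',Q')$ has the law of $(D,Q)$, the conditional Markov inequality yields, for all $\epsilon,K>0$,
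$$\limsup P(D>3\epsilon)\le\limsup P(Q>K)+\frac{CK}{\epsilon\sqrt s}+\frac{C_sx}\epsilon .$$
Let $x\to0$, then $s\to\infty$, then $K\to\infty$, and use Lemma 1(c). ∎

For a threshold $t\ge0$, put $X_i=I(|Z_i|\ge t)/\{qG(t)\}$. The next lemma replaces the second moment by a fractional moment of a matrix. It is a matrix form of the convexity argument of Kahane (1985).

**Lemma 3.** *Let $\beta\in[0,1]$ and $\nu+\beta r<1$. There is $c>0$ such that, uniformly over $t\ge0$ with $e^{t^2/2}\le Cq^\beta$,*
$$\sum_iE\Big\{X_i\min\Big(1,\sum_{j\sim i,\,j\ne i}X_j\Big)\Big\}=O(q^{-c}).$$

*Proof.* Replace each $x_i$ by the two vectors $\pm x_i$. There are now at most $2q$ indices, and distinct ones have $\rho_{ij}\le r$. It suffices to treat the one-sided variables $X_i=I(Z_i\ge t)/\{qG(t)\}$.

Let $W_i(\theta)=q^{-1}e^{\theta Z_i-\theta^2/2}$. By (1), $X_i\le C\sqrt\ell\,W_i(t)$. Put $c_0=(1-\nu)/4$. Neighbors with $\rho_{ij}<c_0$ contribute at most $C\ell q^{\nu-1}e^{c_0t^2}=O(q^{-c})$. It remains to handle $j\ne i$ in $J_i=\{j:\rho_{ij}\ge c_0\}$.

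*A matrix moment.* Let $k=\lceil\ell/\log\ell\rceil$ and $\psi_i=x_i^{\otimes k}$. For $h\in(0,1)$ and positive $w=(w_i)$, define
$$\Gamma(w)=\sum_iw_i\psi_i\psi_i^\top,\qquad F(w)=\operatorname{tr}\Gamma(w)^{1+h}.$$
The identity $y^{1+h}=c_h\int_0^\infty\{y/\lambda-\log(1+y/\lambda)\}\lambda^hd\lambda$ gives
$$\partial_i\partial_jF=c_h\int_0^\infty\{\psi_i^\top(\lambda+\Gamma)^{-1}\psi_j\}^2\lambda^h\,d\lambda\ge0.$$
Since $\psi_i^\top(\lambda+\Gamma)^{-1}\psi_i\le(\lambda+w_i)^{-1}$, we have $w_i^2\partial_i^2F\le h(1+h)w_i^{1+h}$. By homogeneity, $\sum_{i,j}w_iw_j\partial_i\partial_jF=h(1+h)F$.

Take $w_i(s)=q^{-1}\exp(\langle x_i,B_s\rangle-s/2)$ for a standard Brownian motion $B$, so that $w(\theta^2)$ has the law of $W(\theta)$. Itô's formula and $\rho_{ij}\le r$ for $i\ne j$ give
$$\frac d{ds}EF=\frac12E\sum_{i,j}\rho_{ij}w_iw_j\partial_i\partial_jF\le\frac{h(1+h)}2\Big\{rEF+(1-r)E\sum_iw_i^{1+h}\Big\}.$$
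The quantity $E\sum w_i^{1+h}$ grows exponentially at rate exactly $h(1+h)/2$. Hence $e^{-rh(1+h)s/2}(EF-E\sum w_i^{1+h})$ is nonincreasing.

As $\delta^k\le1/q$, the Gram matrix $(\rho_{ij}^k)$ has absolute row sums $O(q^\nu)$. So $F(w(0))\le Cq^{h(\nu-1)}$, and
$$EF(W(\theta))\le C\{q^{\nu-1}e^{r(1+h)\theta^2/2}\}^h+2\{q^{-1}e^{(1+h)\theta^2/2}\}^h.\tag8$$

For a lower bound, let $\Gamma_i=\sum_{j\in J_i}w_j\psi_j\psi_j^\top$. Operator monotonicity of $y^h$ gives $\Gamma^h\succeq\Gamma_i^h\succeq(\operatorname{tr}\Gamma_i)^{h-1}\Gamma_i$. Thus
$$F(w)=\sum_iw_i\psi_i^\top\Gamma^h\psi_i\ge c_0^{2k}\sum_iw_i\Big(\sum_{j\in J_i}w_j\Big)^h,\qquad c_0^{-2k}=q^{o(1)}.\tag9$$

*Return to counts.* Tilting by $qW_i(\theta)$ replaces each $Z_j$ by $Z_j+\theta\rho_{ij}$. Let $N_i=\#\{j\in J_i\setminus\{i\}:Z_j+t\rho_{ij}\ge t\}$. Since $\min(1,y)\le y^h$, the remaining sum is at most
$$C\sqrt\ell\,q^{-1}\sum_iE\big[N_i/\{qG(t)\}\big]^h.$$

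Take $\theta=(1-\epsilon)t$ and $h=\epsilon^2$. Each $j$ counted by $N_i$ satisfies
$$\theta(Z_j+\theta\rho_{ij})-\theta^2/2\ge(1-\epsilon^2-2r\epsilon)t^2/2.$$
So $N_i/\{qG(t)\}$ is at most $C\sqrt\ell\,e^{(\epsilon^2+2r\epsilon)t^2/2}$ times the tilted value of $\sum_{J_i}W_j(\theta)$. By (8) and (9), the remaining sum is at most
$$q^{o(1)}\Big[\big\{q^{\nu-1}e^{(r+4\epsilon)t^2/2}\big\}^h+\big\{q^{-1}e^{(1-2(1-r)\epsilon+3\epsilon^2)t^2/2}\big\}^h\Big].$$
For a small fixed $\epsilon$, this is $O(q^{-c})$. ∎

### 5.3 Uniform bounds for null counts

Let $g_i:\mathbb R\to[0,1]$ be deterministic, with uniformly bounded Lipschitz constants. Put
$$L(t)=\frac{\sum_ig_i(Y_i)I(|Z_i|\ge t)}{qG(t)},\qquad\pi_g=\frac1q\sum_iEg_i(Y_i).$$

**Lemma 4.** *Let $k_q\to\infty$, and take suprema over $t\ge0$ with $qG(t)\ge k_q$.*

*(i) $\sup\{L(t)-\pi_g\}_+=o_P(1)$.*

*(ii) If $k_q\ge cq^{1-\beta}$ with $\beta\in[0,1]$ and $\nu+\beta r<1$, then $\sup|L(t)-\pi_g|=o_P(1)$.*

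*Proof.* We delete neighborhoods, as in Stein's method for local dependence. The numerator of $L$ is monotone in $t$. After halving $k_q$, it therefore suffices to treat the $O(\ell)$ thresholds with $G(t)\in\{1,e^{-\epsilon},e^{-2\epsilon},\dots\}$, for each small fixed $\epsilon>0$.

Fix such a $t$. Put $\tilde X_i=g_i(Y_i)X_i$, $K_i=\sum_{j\sim i}X_j$ and $\kappa=1/k_q$. A superscript $(i)$ means that all neighbors of $i$ are deleted. Let $f:\mathbb R\to[-1,1]$ be 1-Lipschitz, and let $\chi$ be either $1$ or $(1-D_\kappa)_+$. We first show that
$$|\operatorname{Cov}\{\tilde X_i,f(L^{(i)})\chi^{(i)}\}|\le C\delta\ell/q.\tag{10}$$

Regress the retained coordinates on $(Z_i,Y_i)$. The coefficients are at most $\delta$ in absolute value. Replacing $(Z_i,Y_i)$ by an independent copy gives a copy $(Z^*,Y^*)$ of the retained coordinates that is independent of $\tilde X_i$. Outside an event of probability $O(q^{-4})$, every coordinate moves by at most $\Delta=12\delta\sqrt\ell$. Then $L^{(i)}$ changes by at most
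$$\frac1{qG(t)}\sum_j\big[I\{\big||Z_j^*|-t\big|\le\Delta\}+C\Delta I(|Z_j^*|\ge t)\big].$$
This bound is independent of $\tilde X_i$ and has mean $O(\delta\ell)$ by (1). Also $\log\min(a_j,\kappa)$ is $b$-Lipschitz in $Z_j$, so $\chi^{(i)}$ changes by $O(\delta\ell)$. Since $\tilde X_i\le1$ and $E\tilde X_i\le1/q$, (10) follows.

(i) Take $f(y)=\min\{(y-\pi_g)_+,1\}$ and $\chi=(1-D_\kappa)_+$. We have $0\le f(L)-f(L^{(i)})\le K_i$ and $\chi\le\chi^{(i)}$. Writing $L-\pi_g=\sum_i(\tilde X_i-E\tilde X_i)$ and using (10), we get
$$E\{(L-\pi_g)f(L)\chi\}\le E\Big(\chi\sum_iX_iK_i\Big)+C\delta\ell+\frac1q\sum_iE(\chi^{(i)}-\chi).$$

Here $\chi^{(i)}-\chi\le(D_\kappa-D_\kappa^{(i)})/D_\kappa$. Each term of $D_\kappa$ is deleted for $O(q^\nu)$ values of $i$, so the last term is $O(q^{\nu-1})$. By (1), $X_i\le C\min(a_i,\kappa)$. Summing a geometric series then gives $\sum_t\sum_iX_iK_i\le C_\epsilon D_\kappa$. Hence, by Lemma 2,
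$$E\Big[\chi\sum_t\{L(t)-\pi_g\}f(L(t))\Big]\le C_\epsilon\big[E\{D_\kappa(1-D_\kappa)_+\}+\delta\ell^2+\ell q^{\nu-1}\big]\to0.$$
All summands are nonnegative and $\chi\to1$ in probability, which proves (i).

(ii) Take $\chi=1$, and let $f(y)$ be $y-\pi_g$ truncated to $[-1,1]$. The same decomposition and Lemma 3 give
$$E\{(L-\pi_g)f(L)\}\le\sum_iE\{X_i\min(2,K_i)\}+C\delta\ell\le\frac1{qG(t)}+O(q^{-c}+\delta\ell).$$
The sum over thresholds is $O(1/k_q+\ell q^{-c}+\delta\ell^2)\to0$. ∎

### 5.4 Gaussian approximation

This part adapts standard tools, in particular the smooth maximum and its stability property from Chernozhukov, Chetverikov and Kato (2013).

Let $\varepsilon_n=n^{-1/2}$ under (C1) and $\varepsilon_n=n^{-\epsilon_0/(4m_0)}$ under (C2). In both cases $(\sqrt\ell\log\ell)^3\varepsilon_n\to0$. Under (C2),
$$nq\,n^{-m_0/2}\le C\varepsilon_n^{2m_0}.\tag{11}$$

**Lemma 5.** *We have $\max|Y_i^\circ|=O_P(\sqrt\ell)$. Uniformly in $i$,*
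$$T_i=(\mu_i+Z_i^\circ)\{1+O_P(\varepsilon_n\sqrt\ell)\}.$$
*Uniformly in $i\in\mathcal H_0$, with $m_i=s_{1,i}(1/v_{1,i}+1/v_{2,i})^{1/2}$,*
$$A_i=m_i\{1+o_P(1/\ell)\}+Y_i^\circ+o_P(1).$$

*Proof.* Since $\varepsilon_n\sqrt\ell=o(1/\ell)$, the claims follow by substitution from
$$\max|e_{d,i}|=O_P(\sqrt\ell),\qquad\max\Big|n_d^{-1}\sum_k\zeta_{d,k,i}^2-1\Big|=O_P(\varepsilon_n\sqrt\ell).$$
Under (C1), these follow from Bernstein's inequality and a union bound. Under (C2), truncate the $\zeta$'s at $\varepsilon_n\sqrt n$. By (11), this alters the data with probability $O(\varepsilon_n^{m_0})$ and shifts the two means by $o(\varepsilon_n)$. The summands of $e_{d,i}$ are then $O(\varepsilon_n)$. Those of the second sum are $O(\varepsilon_n^2)$, with total variance $O(\varepsilon_n^2)$. Bernstein's inequality applies again. ∎

For $B\ge1$, call a $C^3$ function *$B$-regular* if, for $j=1,2,3$, its partial derivatives of order $j$ are bounded in absolute value by functions $u_{i_1\dots i_j}$ satisfying
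$$\sum_{i_1,\dots,i_j}u_{i_1\dots i_j}(x)\le B^j,\qquad u_{i_1\dots i_j}(x+y)\le e^{B\|y\|_\infty}u_{i_1\dots i_j}(x).$$

A function of two coordinates whose $j$th derivatives are $O(B^j)$ is $O(B)$-regular. If $F,F_1,F_2,\dots$ are $B$-regular, the chain rule gives three facts:

- $\lambda F$ is $(|\lambda|\vee1)B$-regular.
- $h\circ F$ is $O(B)$-regular if $h$ has three bounded derivatives.
- $\log\sum_ke^{F_k}$ is $O(B)$-regular, uniformly in the number of terms.

For the last fact, note that the weights $e^{F_k}/\sum_je^{F_j}$ sum to one, and change by a factor of at most $e^{2B\|y\|_\infty}$ under a shift by $y$.

**Lemma 6.** *If $F$ is $B$-regular and $B^3\varepsilon_n\le1$, then $|EF(Z^\circ,Y^\circ)-EF(Z,Y)|\le CB^3\varepsilon_n$.*

*Proof.* The vector $(Z^\circ,Y^\circ)$ is a sum of $n_1+n_2$ independent centered vectors, each coordinate of which is $O(n^{-1/2})$ times a $\zeta$. Replace these vectors one at a time by Gaussian vectors with the same covariance. Expand $F$ to second order around the sum $x$ of the other vectors. The expected Taylor polynomials agree.

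Let $\tau\le1/B$. For an increment $y$ with $\|y\|_\infty\le\tau$, the remainder is at most $C\sum u_{ijk}(x)|y_iy_jy_k|$. For any $y$, it is at most $B^2\|y\|_\infty^2$. By independence and Hölder's inequality, the expected remainder is at most
$$CB^3\max_iE\{|y_i|^3I(|y_i|\le\tau)\}+B^2\sum_iE\{y_i^2I(|y_i|>\tau)\}.$$
Under (C1), take $\tau=n^{-1/6}$. Under (C2), take $\tau=\varepsilon_n$ and use (11). For both the original and the Gaussian increments, the bound is $O(B^3\varepsilon_n/n)$. ∎

We smooth counts with the logistic distribution function $\Psi$. Put $\bar G(s)=G(\sqrt{s_+})$. By (1),
$$|\log\bar G(s+x)-\log\bar G(s)|\le C(|x|+|x|^{1/2}).\tag{12}$$
The first three derivatives of $\log\Psi(x)$ are $O(1\wedge e^{-x})$. Hence, for $\Lambda\ge1$ and $-1\le s\le5\ell$, the function $z\mapsto\log\Psi\{\Lambda^2(z^2-s)\}$ is $O(\Lambda^2\sqrt\ell)$-regular.

**Lemma 7.** *Lemma 4 remains true for $(Z^\circ,Y^\circ)$ if the functions $\log g_i$ have three uniformly bounded derivatives.*

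*Proof.* Fix a large $\Lambda$. With sums over $\mathcal H_0$, which we may assume nonempty, put
$$N(s)=\sum_ig_i(y_i)I(z_i^2\ge s),\qquad\tilde N(s)=\sum_ig_i(y_i)\Psi\{\Lambda^2(z_i^2-s)\}=\int N(s+\omega/\Lambda^2)\,d\Psi(\omega).$$
Then
$$\Psi(\Lambda)N(s+1/\Lambda)\le\tilde N(s)\le N(s-1/\Lambda)+\int_{-\infty}^{-\Lambda}N(s+\omega/\Lambda^2)\,d\Psi(\omega).\tag{13}$$

Write $o_\Lambda$ for deterministic quantities that vanish as $\Lambda\to\infty$. If $N\le2q\bar G$ on $(-\infty,s]$, then (12) bounds the last integral by $o_\Lambda q\bar G(s)$. Bounded shifts of $s$ change $k_q$ only by a constant factor. So for $(Z,Y)$, Lemma 4 gives $\tilde N/(q\bar G)\le\pi_g+o_\Lambda$ throughout the required range, with probability tending to one. In case (ii), it also gives the lower bound $\pi_g-o_\Lambda$.

Cover the range by $M=O(\ell)$ points $s_k$ with spacing $1/\Lambda$. Let $F_k=\log[\tilde N(s_k)/\{q\bar G(s_k)\}]$ and $\lambda=\Lambda\log(M+1)$. The two functions $\lambda^{-1}\log\sum_ke^{\pm\lambda F_k}$ are within $1/\Lambda$ of $\max_k(\pm F_k)$, and they are $O(\sqrt\ell\log\ell)$-regular. Compose them with smooth step functions of width $1/\Lambda$ and apply Lemma 6. This transfers the bounds on $\tilde N$ to $(Z^\circ,Y^\circ)$ at the points $s_k$, and monotonicity extends them between these points.

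The left inequality of (13) now gives the upper bound for $N$. With that bound available, the right inequality gives the lower bound in case (ii). Let $\Lambda\to\infty$. ∎

### 5.5 Proof of Theorem 1

Here $\ell^C\varepsilon_n\to0$ for every $C$. We couple the data with the Gaussian statistics $\mu+Z$, to which Proposition 1 applies.

Let $\Lambda=\ell^5$. For $J=\mathcal H_0$ and $J=\{1,\dots,q\}$, define
$$N_J(s)=\#\{i\in J:(\mu_i+z_i)^2\ge s\},\qquad\tilde N_J(s)=\frac1q+\sum_{i\in J}\Psi\big[\Lambda^2\{(\mu_i+z_i)^2-s\}\big].$$
Then
$$(1-q^{-2})N_J(s+1/\Lambda)\le\tilde N_J(s)\le N_J(s-1/\Lambda)+2/q.\tag{14}$$
Let $v(z)$ list the values $\log\tilde N_J(s)$ for both sets $J$ and all $s\in\Lambda^{-1}\mathbb Z\cap[-1,5\ell]$. It has at most $\ell^7$ coordinates. Each is $\ell^C$-regular and takes values in $[-2\ell,2\ell]$.

Let $f$ be 1-Lipschitz for the maximum norm on this cube. Then $f(v)$ is within $2\ell^{-4}$ of $\min_a\{f(a)+\|v-a\|_\infty\}$, where $a$ runs over an $\ell^{-4}$-net with at most $\exp(\ell^8)$ points. Replace the minimum, and the maximum in the norm, by their log-sum-exp versions with parameter $\ell^{12}$. This costs $O(\ell^{-4})$ and gives an $\ell^C$-regular function of $z$. By Lemma 6,
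$$|Ef(v(Z^\circ))-Ef(v(Z))|=O(\ell^{-4})$$
uniformly in $f$. Kantorovich–Rubinstein duality and Markov's inequality now give a coupling with $\|v(Z^\circ)-v(Z)\|_\infty\le\ell^{-3}$ with probability tending to one.

Let $M_J^\circ(u)$ and $M_J(u)$ count the $p$-values in $J$ that are at most $u$, for $T$ and for $\mu+Z$ respectively. Put $\eta=\ell^{-2}$. Combine (12), (14), Lemma 5 and the fact that counts are integers. With probability tending to one, for both sets $J$ and all $u\in[q^{-2},1]$,
$$M_J^\circ(u)\le e^\eta M_J(e^\eta u),\qquad M_J(u)\le e^\eta M_J^\circ(e^\eta u).\tag{15}$$

The BH cutoff at level $\alpha$ is the largest $u$ with $qu\le\alpha M_{\{1,\dots,q\}}(u)$. Let $q^{-1/2}\le\alpha<e^{-2\eta}$ and $\alpha_\pm=\alpha e^{\pm2\eta}$. By (15), the Gaussian cutoff at $\alpha_+$ is at least $e^\eta$ times the data cutoff at $\alpha$. The latter is at least $e^\eta$ times the Gaussian cutoff at $\alpha_-$.

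Marking the counts for the data by $\circ$, we get $V_\alpha^\circ\le e^\eta V_{\alpha_+}$ and $R_{\alpha_-}\le e^\eta R_\alpha^\circ$. Considering separately whether $R_{\alpha_-}/R_{\alpha_+}\ge1/2$ gives
$$\frac{V_\alpha^\circ}{R_\alpha^\circ\vee1}\le e^{2\eta}\Big\{\frac{V_{\alpha_+}}{R_{\alpha_+}\vee1}+2\Big(1-\frac{R_{\alpha_-}}{R_{\alpha_+}}\Big)\Big\}.$$
Take expectations, integrate over $\alpha$, and apply Proposition 1 and (2). The omitted levels, including those at which Algorithm 1 differs from BH, have measure $o(1)$. ∎

### 5.6 Proofs of Theorems 2 and 3

For large $q$, Algorithm 1 is the case $w_i\equiv1$, so we treat both theorems together. For a cell $\mathcal I$ of the grid, bounded or not, put
$$M_{\mathcal I}(u)=\#\{i\in\mathcal H_0:A_i\in\mathcal I,\ P_i\le u\},\qquad\pi_{\mathcal I}=\frac1q\sum_{i\in\mathcal H_0}P(m_i+Y_i\in\mathcal I).$$

By Lemma 5, $A_i=m_i+Y_i^\circ+o_P(1)$ uniformly over nulls with $|m_i|\le\ell$. For all other nulls, $A_i$ and $m_i+Y_i^\circ$ lie beyond the grid on the same side, with probability tending to one.

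So for fixed $\epsilon>0$, we can smooth the indicator of $\mathcal I-m_i$ to obtain functions $g_i^\pm$ with values in $[\epsilon,1]$ and uniformly bounded derivatives. They satisfy $\pi_{g^\pm}=\pi_{\mathcal I}+O(\epsilon)$ and, with probability tending to one,
$$g_i^-(Y_i^\circ)-\epsilon\le I(A_i\in\mathcal I)\le g_i^+(Y_i^\circ)\quad\text{for all }i\in\mathcal H_0.$$

By Lemma 5 and (1), replacing $T_i$ by $Z_i^\circ$ changes cutoffs $u\ge1/q$ by a factor $1+o_P(1)$. Apply Lemma 7 to $g^\pm$ and to $g\equiv1$, and let $\epsilon\to0$. Case (ii) with $\beta=0$ gives $M_{\mathcal I}(1)=q\pi_{\mathcal I}+o_P(q)$. Case (i) then gives, for any fixed $c>0$,
$$M_{\mathcal I}(u)\le u\{M_{\mathcal I}(1)+o_P(q)\}\quad\text{uniformly for }c|\mathcal S|/q\le u\le1.\tag{16}$$
Under the conditions of Theorem 2(ii), case (ii) gives (16) with equality.

By Chebyshev's inequality, $P(|Z_i^\circ|>\sqrt\ell/4)\le16/\ell$. So with probability tending to one, at least half of the links in $\mathcal S$ have $|T_i|\ge1.5\sqrt\ell$. These links have $P_i\le q^{-9/8}$ and are rejected. The number $R$ of rejections is then at least $|\mathcal S|/2$.

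In cell $\mathcal I$, with common weight $w_{\mathcal I}$, the $p$-value cutoff is $u_{\mathcal I}=\min(\alpha w_{\mathcal I}R/q,1)$. It lies in the range of (16) and is at most $CR/q$. Summing over the boundedly many cells gives
$$\mathrm{FDP}=\frac1R\sum_{\mathcal I}M_{\mathcal I}(u_{\mathcal I})\le\sum_{i\in\mathcal H_0}\min\Big(\frac{\alpha w_i}q,\frac1R\Big)+o_P(1),$$
with equality under the conditions of Theorem 2(ii). For $w_i\equiv1$, the sum equals $\alpha\pi_0$. The FDR statements follow because the FDP is bounded.

Finally, if $\pi_0\to1$, then $R\le\{\alpha+o_P(1)\}R+o(q)$, so $R=o_P(q)$. With probability tending to one, every minimum is then attained at its first argument. Since $\sum_{\mathcal H_0}w_i=q-o(q)$, the limit is $\alpha$. ∎

### 5.7 Proof of Proposition 2

Let $k$ be the number of signals. In this model, $Z_i^\circ=\sqrt r\,F_{B(i)}+\sqrt{1-r}\,\xi_i$, where $B(i)$ is the block of $i$ and the $F$'s and $\xi$'s are independent standard normals.

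(i) With probability tending to one, all signals are rejected, and Theorem 2(i) gives $k\le R_\alpha\le Ck$. By Lemma 5, every falsely rejected link then has $|Z_i^\circ|\ge t$, where $qG(t)=2Ck$. Note that $t^2/\ell\to2\beta$.

Choose $f>0$ with $2(1-\nu)<f^2<2\beta r$. With probability tending to one, all block factors satisfy $|F_B|\le f\sqrt\ell$. Given $Z_i^\circ=z$, the factor $F_{B(i)}$ is $N(\sqrt r\,z,1-r)$. Hence
$$P(|Z_i^\circ|\ge t,\ |F_{B(i)}|\le f\sqrt\ell)=o\{G(t)\}.$$
Summing over $i$ gives $V_\alpha=o_P(k)$, which proves (i).

(ii) Now $k=\lceil\ell\rceil$. If $r=1$, there are $\{1+o(1)\}q^{1-\nu}$ independent full blocks without signals, and each has a single common $p$-value. By Lemma 5, one of these is at most $\alpha q^{\nu-1}$ with probability tending to $1-e^{-\alpha}$. In that case $R_\alpha\ge q^\nu$.

If $\nu=1$, there is a single factor. When it exceeds a sufficiently large constant, the conditional law of large numbers shows that at least half of the $p$-values are below $\alpha/2$, with probability tending to one. In that case $R_\alpha\ge q/2$.

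On both events, $\mathrm{FDP}\ge1-k/R_\alpha\to1$. ∎
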